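\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{The fixed-parameter approximation threshold of\\
the linear ordering problem with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear ordering problem with ties (\texttt{LOPT}), every pair of
candidates has a weight for each of its three possible relations. The loss of a
ranking is the amount by which it falls short of choosing the best relation for
every pair. For integer weights, minimizing the loss is equivalent to symmetric
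directed multicut. With the loss as the parameter, this problem is known to be
W[1]-hard and to have a fixed-parameter $2$-approximation. We show that the best
possible ratio is exactly $3/2$, assuming $\mathrm{FPT}\ne\mathrm{W[1]}$. We give
a deterministic algorithm that, for integer weights, runs in time
$f(k)n^{O(1)}$ and finds a ranking of loss at most $3k/2$ whenever one of loss
at most $k$ exists. We also prove that every smaller constant ratio is W[1]-hard
to achieve, even for weights in $\{0,1\}$. The algorithm yields an unconditional
Helly-type theorem. There is a function $g$ such that, if every set of at most
$g(k)$ prescribed vertex pairs of a directed graph can be put in different
strongly connected components by deleting $k$ arcs, then $3k/2$ arcs suffice for
all the pairs at once. The constant $3/2$ is optimal in this theorem as well.
\end{abstract}

\section{Introduction}

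Rank aggregation is easy when the outcomes of all pairwise comparisons fit
together into one ranking. Otherwise some outcomes must be overruled, and the
Kemeny rule~\cite{Kemeny} and its weighted generalizations overrule them as
cheaply as possible. One would like this to remain tractable when little has to
be overruled. This paper determines how far that hope is justified when rankings
may contain ties and the weights are arbitrary integers.

\subsection{Background}

Kawashima and Sukegawa~\cite{KS} compare four problems. The Kemeny problem
(\texttt{KP}) becomes the linear ordering problem (\texttt{LOP}) when the weights
are arbitrary, and the Kemeny problem with ties (\texttt{KPT}) when ties are
allowed. Making both changes gives the linear ordering problem with ties
(\texttt{LOPT}). They show that every optimal \texttt{LOPT} solution respects the
arcs between the strongly connected components of an extended majority graph.
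They also identify components whose candidates can all be tied. The remaining
components still have to be ranked, and a single conflicting comparison can
produce a component that contains every candidate.

It is therefore natural to measure an instance by its amount of conflict. The
\emph{loss} of a ranking is the sum of the pairwise maximum weights minus the
weight of the ranking. We ask what can be done in time $f(k)n^{O(1)}$ on
instances of size $n$ that have integer weights and a ranking of loss at most
$k$.

For three of the four problems, an optimal ranking can be found within this
time. The \texttt{KP} and the \texttt{LOP} reduce to directed feedback arc
set~\cite{Chen}, and the \texttt{KPT} reduces to directed subset feedback arc
set~\cite{Chitnis}; see Section~\ref{sec:related}. The \texttt{LOPT} is
different. It is equivalent to symmetric directed multicut, in which arcs are
deleted so that no prescribed pair of vertices remains strongly connected. Eiben
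et al.~\cite{ERW} gave a fixed-parameter $2$-approximation for that problem, and
Osipov et al.~\cite{OPW} proved that solving it exactly is W[1]-hard. To our
knowledge, no ratio below $2$ has been obtained.

\subsection{Our contributions}

We prove three results.

\begin{enumerate}
\item The \texttt{LOPT} with integer weights, parameterized by the loss, has a
deterministic fixed-parameter $3/2$-approximation. So does symmetric directed
multicut, parameterized by the size of the solution.
\item For both problems, every constant ratio below $3/2$ is W[1]-hard to
achieve. Thus $3/2$ is the exact threshold unless $\mathrm{FPT}=\mathrm{W[1]}$.
\item If a symmetric directed multicut instance needs more than $3k/2$ arcs, then
some $g(k)$ of its prescribed pairs already need more than $k$ arcs. Here $g$
depends only on $k$, and no smaller constant can replace $3/2$.
\end{enumerate}

The algorithm solves logarithmically many subproblems, each with a bounded number
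of prescribed pairs, and searches the union of their solutions. The main step is
to show that this union contains a good global solution. We extract a homogeneous
sequence of partial solutions and classify the arcs that change along it. Arcs
that move in one direction need one deletion each, and arcs that move in the
other direction need two. Reversing the sequence exchanges the two classes, which
gives the ratio $3/2$.

\subsection{Organization}

Section~\ref{sec:prelim} defines the problems and states the published results
that we use. Section~\ref{sec:main} contains the theorems and an example.
Section~\ref{sec:graph} translates between rankings and multicuts, and
Section~\ref{sec:proofs} contains the proofs. Sections~\ref{sec:related}
and~\ref{sec:conclusion} cover earlier work and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rankings with ties and their loss}

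We write $[m]=\{1,\dots,m\}$. A \emph{ranking} of a finite set $V$ is a map
$\pi:V\to\mathbb R$, of which only the induced weak order matters. It places $u$
above $v$ if $\pi(u)<\pi(v)$, and it ties them if $\pi(u)=\pi(v)$.

An instance $\texttt{LOPT}(W)$ gives each pair $\{u,v\}$ of distinct candidates
three weights $w^\succ_{uv}$, $w^\succ_{vu}$ and $w^\sim_{uv}$. They are earned
when $u$ is above $v$, when $v$ is above $u$, and when the two are tied,
respectively. Let $w_{uv}(\pi)$ be the weight that $\pi$ earns on this pair.

\begin{definition}[Loss]
The loss of a ranking $\pi$ is
\[
\Lambda_W(\pi)\coloneqq\sum_{\{u,v\}}
\Bigl(\max\{w^\succ_{uv},w^\succ_{vu},w^\sim_{uv}\}-w_{uv}(\pi)\Bigr).
\]
Its summands are called \emph{pair losses}. We put
$\Lambda^*_W\coloneqq\min_\pi\Lambda_W(\pi)$.
\end{definition}

The rankings of minimum loss are exactly the optimal solutions of
$\texttt{LOPT}(W)$. An algorithm runs in \emph{fixed-parameter time} if its
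running time is $f(k)n^{O(1)}$, where $n$ is the input size, $f$ is computable,
and the exponent does not depend on $k$.

\subsection{Symmetric directed multicut}

Directed graphs may have parallel arcs. Let $G=(V,A)$ be a directed graph, and
let $R$ be a set of unordered pairs of distinct vertices, called \emph{requests}.

\begin{definition}[Multicut]
A set $F\subseteq A$ \emph{separates} a request if the two ends of the request
lie in different strongly connected components of $G-F$. Otherwise $F$
\emph{misses} the request. A \emph{multicut} of $(G,R)$ is an arc set that
separates every request. The minimum size of a multicut is denoted by
$\tau(G,R)$.
\end{definition}

\subsection{Known results}

The first result is due to Eiben et al.~\cite{ERW}. It follows by trying every
weak order of the ends of the requests that ties no request, and applying the
skew multicut algorithm of Chen et al.~\cite{Chen}.

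\begin{proposition}[Few requests]\label{prop:few}
In time $f(k,|R|)n^{O(1)}$, with $f$ computable, one can find a multicut of
$(G,R)$ of size at most $k$ or decide that none exists.
\end{proposition}

A \emph{$k$-out-set} of a vertex $y$ is the set of vertices reachable from $y$ in
$G-F$, for some $F\subseteq A$ with $|F|\le k$. At most $k$ arcs leave such a
set. A \emph{$k$-in-set} is a $k$-out-set in the reversed graph. The next result
is the standard enumeration of important cuts~\cite[Chapter~8]{Cygan}.

\begin{proposition}[Important cuts]\label{prop:important}
Given $y\in V$ and $Z\subseteq V$, one can compute in time $4^kn^{O(1)}$ a family
of at most $4^k$ $k$-out-sets of $y$, all disjoint from $Z$, such that every
$k$-out-set of $y$ disjoint from $Z$ is contained in one of them.
\end{proposition}

Let $\mathcal S$ be a family of subsets of a finite set $X$. Its \emph{traces} on
$X'\subseteq X$ are the sets $S\cap X'$ with $S\in\mathcal S$. Its
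\emph{VC-dimension} is the largest size of a set $X'$ all of whose subsets are
traces. An \emph{$\eta$-net} is a subset of $X$ that meets every
$S\in\mathcal S$ with $|S|>\eta|X|$. Part~(a) below is the Sauer--Shelah lemma
together with Assouad's bound on the dual
dimension~\cite[Chapter~10]{MatousekBook}. Part~(b) is due to Chazelle and
Matou\v{s}ek~\cite{CM}.

\begin{proposition}[Set systems]\label{prop:vc}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\mathcal S$ has VC-dimension at most $D$. Then it has at
most $(m+1)^D$ traces on any $m$-element set. Moreover, for any
$S_1,\dots,S_M\in\mathcal S$, there are at most $(M+1)^{2^{D+1}-1}$ distinct sets
$\{i\in[M]:x\in S_i\}$ with $x\in X$.
\item[(b)] Suppose that $\mathcal S$ has at most $m^D$ traces on any set of size
$m\ge2$, and that they can be listed in time $Qm^{D+1}$. Then an $\eta$-net of
size at most $\varphi(D,\eta)$ can be found deterministically in time
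$\varphi(D,\eta)\,Q\,|X|^{O(1)}$, where $\varphi$ is computable.
\end{enumerate}
\end{proposition}

Finally, let $\omega(\Gamma)$ be the clique number of an undirected graph
$\Gamma$.

\begin{proposition}[Lin~\cite{Lin}]\label{prop:lin}
For every constant $C>1$, distinguishing $\omega(\Gamma)\ge h$ from
$\omega(\Gamma)\le h/C$ is W[1]-hard with parameter $h$.
\end{proposition}

\section{Main results}\label{sec:main}

The first theorem gives the algorithm.

\begin{theorem}[Approximation]\label{thm:alg}
There are a computable function $g$ and deterministic algorithms that do the
following in fixed-parameter time with parameter $k$.
\begin{enumerate}
\item[(a)] Given $(G,R)$ and $k$, return either a multicut of size at most
$3k/2$, or a set $S\subseteq R$ with $|S|\le g(k)$ and $\tau(G,S)>k$.
\item[(b)] Given $\texttt{LOPT}(W)$ with integer weights and $k$, return a
ranking of loss at most $3k/2$, or correctly report that $\Lambda^*_W>k$.
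\end{enumerate}
\end{theorem}

The second theorem shows that the ratio cannot be improved unless
$\mathrm{FPT}=\mathrm{W[1]}$.

\begin{theorem}[Hardness]\label{thm:hard}
Fix $\delta\in(0,1/2)$. With parameter $k$, it is W[1]-hard to distinguish
$\tau(G,R)\le k$ from $\tau(G,R)>(3/2-\delta)k$. It is also W[1]-hard to
distinguish $\Lambda^*_W\le k$ from $\Lambda^*_W>(3/2-\delta)k$, even when all
weights belong to $\{0,1\}$.
\end{theorem}

The same constant appears in a purely combinatorial statement.

\begin{theorem}[Helly-type property]\label{thm:helly}
If $\tau(G,S)\le k$ for every $S\subseteq R$ with $|S|\le g(k)$, then
$\tau(G,R)\le3k/2$. If $3/2$ is replaced by a smaller constant, the statement is
false for every choice of the function $g$.
\end{theorem}

For rational weights, the number of overruled pairs can serve as the parameter.

\begin{corollary}\label{cor:rational}
Fix a rational $\delta>0$. Suppose that $W$ has rational weights and that some
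optimal ranking has positive pair loss on at most $k$ pairs. Given $W$ and $k$,
a ranking of loss at most $(3/2+\delta)\Lambda^*_W$ can be found in
fixed-parameter time.
\end{corollary}

\begin{proof}
Let $\pi^*$ be such an optimal ranking. If its loss is zero, round all possible
pair losses up to integers and apply Theorem~\ref{thm:alg}(b) with parameter $0$.
Otherwise, let $\mu$ be the largest pair loss of $\pi^*$, and put
$\gamma=\delta\mu/(2k)$. Replace every possible pair loss $a$ by
$\lceil a/\gamma\rceil$. The new loss $K$ of $\pi^*$ satisfies
\[
K\le\Lambda^*_W/\gamma+k\le2k^2/\delta+k.
\]
Theorem~\ref{thm:alg}(b) with parameter $K$ returns a ranking whose original loss
is at most
\[
\tfrac32\gamma K\le\tfrac32\Lambda^*_W+\tfrac34\delta\mu
\le(\tfrac32+\delta)\Lambda^*_W.
\]
We try both cases and all values of $\mu$ and $K$, and keep the best ranking.
\end{proof}

Any of these outputs can be made to satisfy the two Condorcet-type properties
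of~\cite{KS}. Order the components of their extended majority graph
topologically, tie each tie-dominant component, and keep the given ranking inside
the other components. Every pair whose relation changes receives its maximum
weight, so the loss does not increase.

\begin{example}\label{ex:cycle}
We show that Theorem~\ref{thm:helly} is tight for $k=3$. Let $n\ge2$. Take a
cycle $x_0,\dots,x_{3n-1}$ in which every edge is a pair of opposite arcs, and
add vertices $z_1,\dots,z_n$. Add five copies of each of the arcs
\[
(x_0,x_n),\quad(x_n,x_{2n}),\quad(x_p,z_p),\quad(z_p,x_{n+p-1})
\qquad(p\in[n]).
\]
The requests are $\{x_i,x_{i+n}\}$ for all $i$ modulo $3n$, and $\{z_p,x_n\}$ for
all $p\in[n]$.

If three arcs separate all requests of the first kind, they split the cycle into
three runs of $n$ vertices. The run containing $x_n$ is $x_p,\dots,x_{n+p-1}$ for
some $p\in[n]$, and then $\{z_p,x_n\}$ is missed. Conversely, fix any $p$ and give
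the three runs the ranks $1,2,3$, starting with the run of $x_0$. Every $z_q$ with
$q\ne p$ can be ranked strictly between its two neighbors. Hence any $n-1$
requests can be separated with three arcs, whereas all the requests together need
$4=\lfloor3\cdot3/2\rfloor$.
\end{example}

\section{Graph formulation}\label{sec:graph}

\subsection{Rankings and multicuts}

An arc $(u,v)$ is \emph{backward} in a ranking $\pi$ if $\pi(u)>\pi(v)$. A
ranking is \emph{admissible} if it ties no request.

\begin{observation}\label{obs:rank}
The number $\tau(G,R)$ is the minimum number of backward arcs in an admissible
ranking.
\end{observation}

Indeed, a ranking is constant on every closed walk without backward arcs, so the
backward arcs of an admissible ranking form a multicut. Conversely, let $F$ be a
multicut. A topological order of the strongly connected components of $G-F$ is an
admissible ranking whose backward arcs all lie in $F$.

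The next lemma is a form of the known equivalence between symmetric directed
multicut and minimum constraint satisfaction over the point algebra~\cite{OPW}.

\begin{lemma}\label{lem:equiv}
The following constructions take time polynomial in the input size and $k$.
\begin{enumerate}
\item[(a)] From integer weights $W$ and $k$, one can construct $(G,R)$ with
$\tau(G,R)\le\Lambda^*_W$, such that every multicut $F$ with $|F|\le2k$ yields a
ranking of loss at most $|F|$.
\item[(b)] From $(G,R)$ and $k$, one can construct weights $W$ in $\{0,1\}$ with
$\min\{\tau(G,R),2k\}\le\Lambda^*_W\le\tau(G,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Truncate every possible pair loss at $2k+1$. Consider a pair $\{u,v\}$. Let
$a$, $b$ and $c$ be its truncated losses for $\pi(u)<\pi(v)$, $\pi(u)>\pi(v)$ and
$\pi(u)=\pi(v)$, respectively. Add $a$ copies of $(v,u)$ and $b$ copies of
$(u,v)$. Also add $c$ new vertices $z$, each with the arcs $(u,z),(z,u)$ and the
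request $\{z,v\}$. Each such $z$ forces one backward arc if $u$ and $v$ are tied,
and none otherwise. Hence the truncated loss of a ranking of the candidates equals
the minimum number of backward arcs in an admissible extension of it. A truncated
loss of at most $2k$ equals the true loss. Now apply Observation~\ref{obs:rank}.

(b) To \emph{reward} a condition on a pair means to give weight $1$ to the
relations that satisfy it and weight $0$ to the others. For each arc $(u,v)$, add
a candidate $z$ and reward $\pi(u)\le\pi(z)$ and $\pi(z)\le\pi(v)$. For each
request $\{u,v\}$, add $2k$ candidates $z$ and reward $\pi(u)=\pi(z)$ and
$\pi(z)\ne\pi(v)$. All other weights are zero. A best extension of a ranking of
$V$ loses $1$ for each backward arc and $2k$ for each tied request. Again apply
Observation~\ref{obs:rank}.
\end{proof}

\subsection{Sets of missed requests}

\begin{definition}[Guard]
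A set $Y\subseteq V$ is a \emph{guard} of $(G,R)$ if every closed walk in $G$
that contains both ends of a request also contains a vertex of $Y$.
\end{definition}

A small guard limits the variety of the sets of requests that small arc sets can
miss.

\begin{lemma}\label{lem:traces}
Let $Y$ be a guard of $(G,R)$ with $|Y|\le r$.
\begin{enumerate}
\item[(a)] There is a computable $d=d(k,r)$ with the following property. For any
arc sets $F_1,\dots,F_M$ of size at most $k$, there are at most $(M+1)^{d-1}$
distinct sets $\{i\in[M]:F_i\text{ misses }\rho\}$ with $\rho\in R$.
\item[(b)] Given $Y$, a multiset $X$ of requests and $\eta>0$, one can
deterministically find $S\subseteq X$ such that every set of at most $k$ arcs
that separates all of $S$ misses at most $\eta|X|$ members of $X$. For a
computable function $\psi$, we have $|S|\le\psi(k,r,\eta)$ and the running time
is $\psi(k,r,\eta)(n+|X|)^{O(1)}$.
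\end{enumerate}
\end{lemma}

This follows from Propositions~\ref{prop:important} and~\ref{prop:vc} by known
arguments. The proof is in Appendix~\ref{app:traces}.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:alg}}

The theorem rests on the following claim, which combines many partial solutions
into one complete solution.

\begin{claim}\label{claim:combine}
There is a computable $N=N(k,r,d)\ge d$ with the following property. Suppose that
$(G,R)$ has a guard $Y$ with $|Y|\le r$. Let $F_1,\dots,F_N$ be arc sets of size
at most $k$, not necessarily distinct, such that every request is missed by fewer
than $d$ of them. Then $F_1\cup\dots\cup F_N$ contains a multicut of size at most
$3k/2$.
\end{claim}

\begin{proof}
We may assume that $r\ge1$. Put $b=d+4$ and $T=4rb+3$.

\paragraph{Step 1: Labels.}
For each $t$, order the strongly connected components of $G-F_t$ topologically.
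Give the label $2i-1$ to the $i$th component that meets $Y$. Give every other
component the label $2i$, where $i$ is the number of earlier components that meet
$Y$. This defines a map $\sigma_t:V\to\{0,\dots,2r\}$ with two properties.
\begin{enumerate}
\item[(L1)] We have $\sigma_t(u)\le\sigma_t(v)$ for every arc $(u,v)$ outside
$F_t$.
\item[(L2)] Every vertex of $Y$ has an odd label, and two vertices with the same
odd label are strongly connected in $G-F_t$.
\end{enumerate}

\paragraph{Step 2: A homogeneous subsequence.}
List the arcs of $F_t$ as $e_{1,t},e_{2,t},\dots$, and let $x_{j,t}$ be the tail
of $e_{j,t}$. Color each pair $s<t$ by the following data:
\begin{itemize}
\item the sizes of $F_s$ and $F_t$, and the restrictions of $\sigma_s$ and
$\sigma_t$ to $Y$;
\item the set of pairs $(i,j)$ with $e_{i,s}=e_{j,t}$;
\item the labels $\sigma_s(x_{j,t})$ and $\sigma_t(x_{j,s})$ for all $j$.
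\end{itemize}
The number of colors is bounded in terms of $k$ and $r$. By Ramsey's theorem, a
sufficiently large $N$ guarantees $T$ indices whose pairs all have the same color.
We discard the other sets and renumber the remaining ones as $F_1,\dots,F_T$. We
call the elements of $[T]$ \emph{times}.

All the sets now have the same size, and all the maps $\sigma_t$ agree on $Y$.
For each $j$ there are labels $p_j$ and $q_j$ such that, for all times $t$ and
$\theta$,
\begin{equation}\label{eq:step}
\sigma_\theta(x_{j,t})=
\begin{cases}p_j&\text{if }\theta<t,\\ q_j&\text{if }\theta>t.\end{cases}
\end{equation}

Call the index $j$ \emph{fixed} if $e_{j,t}$ does not depend on $t$, and
\emph{moving} otherwise. Suppose that $e_{i,s}=e_{j,t}$ for some $s<t$. Then the
equality holds for all $s<t$, so $e_{i,1}=e_{j,3}=e_{i,2}$. By homogeneity, $i$
is fixed. It follows that $e_{j,t}=e_{i,t}$, and hence $j=i$. Consequently,
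\begin{equation}\label{eq:private}
\text{if $j$ is moving, then $e_{j,t}\notin F_\theta$ for every }\theta\ne t.
\end{equation}

\paragraph{Step 3: The multicut.}
Call a moving index $j$ \emph{rising} if $p_j<q_j$, \emph{falling} if $p_j>q_j$,
and \emph{flat} if $p_j=q_j$. Reversing the order of the times exchanges $p_j$
and $q_j$. We may therefore assume that at most $k/2$ indices are falling.

For labels $p<q$, put
\[
c(p,q)\coloneqq2+b(p+q).
\]
This number lies in $\{2,\dots,T-1\}$. Let $F$ consist of
\begin{itemize}
\item the arc $e_{j,1}$ for each fixed $j$;
\item the arc $e_{j,c(p_j,q_j)}$ for each rising $j$;
\item the two arcs $e_{j,2}$ and $e_{j,T-1}$ for each falling $j$.
\end{itemize}
Then $|F|\le3k/2$.

Suppose that $F$ misses a request $\{u,v\}$. Then $G-F$ has a closed walk $C$
through $u$ and $v$. This walk contains a vertex $y\in Y$. Let $\ell$ be the
common odd label of $y$. We will show that at least $d$ of the sets $F_\theta$
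miss $\{u,v\}$, which is a contradiction.

\paragraph{Step 4: Marks on the walk.}
Start $C$ at $y$. Whenever $C$ is about to traverse an arc $e_{j,t}$ with $j$
moving, place a \emph{mark} with vertex $x_{j,t}$, time $t$ and labels
$(p_j,q_j)$. The mark is rising, falling or flat according to $j$. Before all
these marks, place a flat mark with vertex $y$, time $1$ and labels
$(\ell,\ell)$. Formula~\eqref{eq:step} holds for this mark too.

The marks divide $C$ cyclically into segments, some of which may have no arcs.
Consider a segment from a mark with vertex $x$ and time $s$ to the next mark,
with vertex $x'$. All fixed arcs belong to $F$, so by~\eqref{eq:private} the
segment contains no arc of $F_\theta$ for $\theta\ne s$. By (L1), every vertex
$z$ of the segment satisfies
\begin{equation}\label{eq:sandwich}
\sigma_\theta(x)\le\sigma_\theta(z)\le\sigma_\theta(x')
\qquad(\theta\ne s).
\end{equation}

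Fix $c^*\in\{2,T-1\}$. We define the \emph{value} of a mark with vertex $x$ and
labels $(p,q)$ to be
\[
p\ \text{ if it is flat},\qquad
\sigma_{c(p,q)}(x)\ \text{ if it is rising},\qquad
\sigma_{c^*}(x)\ \text{ if it is falling}.
\]
Since $C$ avoids $F$, the time of a rising mark differs from $c(p,q)$, and the
time of a falling mark differs from $c^*$. Thus the value is always $p$ or $q$,
as determined by~\eqref{eq:step}.

\paragraph{Step 5: Values do not decrease along the walk.}
Take two consecutive marks. Let the first have vertex $x$, time $s$, labels
$(p,q)$ and value $\alpha$. Let the second have vertex $x'$, time $t$, labels
$(p',q')$ and value $\alpha'$. Put
\[
I=\{\theta\ne s:\sigma_\theta(x)\ge\alpha\},\qquad
J=\{\theta\ne t:\sigma_\theta(x')\le\alpha'\}.
\]
If $I\cap J\ne\emptyset$, then~\eqref{eq:sandwich} gives $\alpha\le\alpha'$. We
show that the intersection is never empty.

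If $\alpha=\min\{p,q\}$, then $I=[T]\setminus\{s\}$. Otherwise one of the
following holds.
\begin{enumerate}
\item[(I1)] The first mark is rising, $s<c(p,q)$, and $I=\{s+1,\dots,T\}$.
\item[(I2)] The first mark is falling, $s>c^*$, and $I=\{1,\dots,s-1\}$.
\end{enumerate}
If $\alpha'=\max\{p',q'\}$, then $J=[T]\setminus\{t\}$. Otherwise one of the
following holds.
\begin{enumerate}
\item[(J1)] The second mark is rising, $t>c(p',q')$, and $J=\{1,\dots,t-1\}$.
\item[(J2)] The second mark is falling, $t<c^*$, and $J=\{t+1,\dots,T\}$.
\end{enumerate}
In every case $I$ and $J$ each have at least two elements. So they intersect
whenever one of them omits only a single time. Under (I1) and (J2), both contain
$T$. Under (I2) and (J1), both contain $1$. Under (I2) and (J2), both contain
$c^*$.

It remains to treat (I1) and (J1). If $s=1$ or $t=T$, then one of the sets omits
only a single time, and we are done. Otherwise neither $1$ nor $T$ belongs to
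$\{s,t\}$. Applying~\eqref{eq:step} and~\eqref{eq:sandwich} at the times $1$ and
$T$ gives $p\le p'$ and $q\le q'$. Therefore
\[
s<c(p,q)\le c(p',q')<t,
\]
and $c(p,q)\in I\cap J$.

The walk is closed and its initial mark has value $\ell$. Hence every mark has
value $\ell$, for both choices of $c^*$.

\paragraph{Step 6: Many sets miss the request.}
Consider the block of $b$ times
\[
B=\{2+2\ell b,\ \dots,\ 1+(2\ell+1)b\}\subseteq\{3,\dots,T-2\}.
\]
It lies strictly after $c(p,\ell)$ for every $p<\ell$, and strictly before
$c(\ell,q)$ for every $q>\ell$. We claim that every mark, with vertex $x$, time
$t$ and labels $(p,q)$, satisfies
\begin{equation}\label{eq:block}
\sigma_\theta(x)=\ell\qquad(\theta\in B\setminus\{t\}).
\end{equation}
For a flat mark, this holds because $p=q=\ell$. For a rising mark, either
$q=\ell$ and $t<c(p,\ell)$, or $p=\ell$ and $t>c(\ell,q)$. In the first case $B$
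lies after $t$, and in the second it lies before $t$, so~\eqref{eq:step}
gives~\eqref{eq:block}. For a falling mark, we have
$\sigma_2(x)=\sigma_{T-1}(x)=\ell$ and $t\notin\{2,T-1\}$. Since $p\ne q$, the
times $2$ and $T-1$ lie on the same side of $t$. So does $B$,
and~\eqref{eq:block} follows again.

By~\eqref{eq:sandwich} and~\eqref{eq:block}, every vertex $z$ of $C$ has
$\sigma_\theta(z)=\ell$ for all but at most two times $\theta\in B$. Thus
$\sigma_\theta(u)=\sigma_\theta(v)=\ell$ for at least $b-4=d$ times. By (L2), each
of the corresponding sets $F_\theta$ misses $\{u,v\}$. This contradiction shows
that $F$ is a multicut.
\end{proof}

We next weaken the hypothesis, allowing each request to be missed by a small
fraction of the sets. The counting argument is the one in Matou\v{s}ek's
fractional Helly theorem~\cite{MatousekHelly}.

\begin{claim}\label{claim:fraction}
There is a computable $\varepsilon=\varepsilon(k,r)\in(0,1)$ with the following
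property. Suppose that $(G,R)$ has a guard of size at most $r$. Let
$F_1,\dots,F_L$, where $L\ge1$, be arc sets of size at most $k$ such that every
request is missed by at most $\varepsilon L$ of them. Then $F_1\cup\dots\cup F_L$
contains a multicut of size at most $3k/2$.
\end{claim}

\begin{proof}
Take $d$ from Lemma~\ref{lem:traces}(a) and $N=N(k,r,d)$ from
Claim~\ref{claim:combine}. Since $\binom Md$ has degree $d$ in $M$, we can choose
$M$ with
\[
2\binom Nd(M+1)^{d-1}<\binom Md.
\]
Put $\varepsilon=1/(2M)$. All draws below are independent and uniform from the
list $F_1,\dots,F_L$. Let $\beta$ be the probability that $d$ draws miss a common
request.

Make $M$ draws. The \emph{pattern} of a request is the set of positions in $[M]$
whose draws miss it. Fix a set $P\subseteq[M]$ of size $d$. With probability
$\beta$, the draws in $P$ miss a common request. Choose one such request using
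only these draws. The other draws all separate it with probability at least
$1-M\varepsilon=1/2$. Hence $P$ is a pattern with probability at least $\beta/2$.
Summing over $P$ and using Lemma~\ref{lem:traces}(a), we obtain
\[
\frac\beta2\binom Md\le(M+1)^{d-1},
\qquad\text{and so}\qquad\beta\binom Nd<1.
\]
Thus, with positive probability, no request is missed by $d$ out of $N$ draws.
Apply Claim~\ref{claim:combine} to such a sequence of draws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Put $r=\lfloor3k/2\rfloor+1$ and $\varepsilon=\varepsilon(k,r)$. We first prove
(a) assuming that $R\ne\emptyset$ and that a guard of size at most $r$ is given.
Let $X$ be a multiset that initially contains each request once. Put
$L=\lceil(2/\varepsilon)\log_2(2|R|)\rceil$, and do the following for
$t=1,\dots,L$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:traces}(b) to $X$ with $\eta=\varepsilon/4$. This gives
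a set $S$ of at most $g(k)\coloneqq\psi(k,r,\varepsilon/4)$ requests.
\item Apply Proposition~\ref{prop:few} to $(G,S)$. If $\tau(G,S)>k$, return $S$.
Otherwise let $F_t$ be a multicut of $(G,S)$ of size at most $k$.
\item Double the multiplicity in $X$ of every request that $F_t$ misses.
\end{enumerate}

Each round multiplies $|X|$ by at most $1+\varepsilon/4\le2^{\varepsilon/2}$. So
$|X|\le|R|\,2^{\varepsilon L/2}\le4|R|^2$ throughout, and every round takes
fixed-parameter time. Suppose that all the rounds are completed. A request missed
in $m$ rounds has multiplicity $2^m$, and therefore
\[
m\le\log_2|R|+\varepsilon L/2\le\varepsilon L.
\]
By Claim~\ref{claim:fraction}, the set $F_1\cup\dots\cup F_L$ contains a multicut
of size at most $3k/2$. We find one by testing at most $(kL+1)^{r}$ subsets. This
takes fixed-parameter time because $(\ln x)^r\le r!\,x$ for $x\ge1$.

To obtain the guard, we insert the requests one at a time, starting with the
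empty multicut. Suppose that $F$ is a multicut of size at most $3k/2$ for the
earlier requests, and that $\{u,v\}$ is the next request. The tails of the arcs of
$F$, together with $u$, form a guard of size at most $r$ for the enlarged set of
requests. The procedure above either returns a multicut of size at most $3k/2$ for
this set, or returns a set $S$ as required in (a). This proves (a).

For (b), apply (a) to the instance of Lemma~\ref{lem:equiv}(a). A multicut of size
at most $3k/2$ gives a ranking of loss at most $3k/2$. A set $S$ with
$\tau(G,S)>k$ shows that $\Lambda^*_W\ge\tau(G,R)>k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

Fix an integer $m\ge3$ with $2/m<\delta$. Let $\Gamma$ be a simple graph on $[n]$,
where $n\ge2$, and let $h$ be a positive integer. Put $k=hm(m-1)$. A \emph{heavy
arc} consists of $2k$ parallel arcs. A triple $(a,b,c)\in[m]^3$ is
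\emph{monotone} if $a<b<c$ or $a>b>c$. We construct $(G,R)$ from three kinds of
parts.

\begin{enumerate}
\item \emph{Terminals.} Add vertices $y_1,\dots,y_m$, heavy arcs $(y_a,y_{a+1})$
for $a<m$, and a request between every two terminals.

\item \emph{Links.} For each $i\in[h]$ and each ordered pair $(a,b)$ of distinct
elements of $[m]$, add a path
\[
y_a=x^i_{ab,0},\ x^i_{ab,1},\ \dots,\ x^i_{ab,n}=y_b
\]
with new internal vertices. Each of its edges is a pair of opposite arcs. There
are $k$ links in total. Add the request $\{x^i_{ab,p},x^i_{bc,p}\}$ whenever
$a\ne b$, $b\ne c$ and $p\in[n-1]$. Here $a=c$ is allowed.

\item \emph{Detectors.} For each $i\in[h]$, each monotone triple $(a,b,c)$ and
each $p\in[n]$, add a vertex $z^i_{abc,p}$. If $a<b<c$, add the heavy arcs
\[
(x^i_{ab,p},\,z^i_{abc,p})\quad\text{and}\quad(z^i_{abc,p},\,x^i_{bc,p-1}).
\]
If $a>b>c$, add their reverses instead. Add the request
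$\{z^i_{abc,p},z^j_{abc,q}\}$ whenever $i\ne j$ and the vertices $p$ and $q$ are
equal or nonadjacent in $\Gamma$.
\end{enumerate}

The theorem follows from the next claim, Proposition~\ref{prop:lin} with $C=m^4$,
and Lemma~\ref{lem:equiv}(b).

\begin{claim}\label{claim:gap}
If $\omega(\Gamma)\ge h$, then $\tau(G,R)\le k$. If $\omega(\Gamma)\le h/m^4$,
then $\tau(G,R)\ge(3/2-2/m)k$.
\end{claim}

\begin{proof}
We use Observation~\ref{obs:rank} in both directions.

\paragraph{Case 1: $\omega(\Gamma)\ge h$.}
For any $p_1,\dots,p_h\in[n]$, define a ranking by $\pi(y_a)=a$ and
\[
\pi(x^i_{ab,p})=\begin{cases}a&\text{if }p<p_i,\\ b&\text{if }p\ge p_i.\end{cases}
\]
The two neighbors of $z^i_{abc,p}$ then have the ranks $(a,b)$ if $p<p_i$, the
ranks $(b,b)$ if $p=p_i$, and the ranks $(b,c)$ if $p>p_i$. Put
$\pi(z^i_{abc,p_i})=b$. Give the other detectors distinct noninteger ranks, each
strictly between the ranks of its neighbors.

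No heavy arc is backward, and every link has exactly one backward arc. Requests
between terminals and requests between links are not tied. A request
$\{z^i_{abc,p},z^j_{abc,q}\}$ can be tied only if $p=p_i$ and $q=p_j$. If
$p_1,\dots,p_h$ form a clique, no such request exists. The ranking is then
admissible and has $k$ backward arcs.

\paragraph{Case 2: $\omega(\Gamma)\le h/m^4$.}
Let $\pi$ be an admissible ranking. We may assume that it has fewer than $2k$
backward arcs. Then no heavy arc is backward, and $\pi(y_1)<\dots<\pi(y_m)$.

A link contributes one backward arc for each edge whose ends have different
ranks, so it contributes at least one. Call it \emph{single} if it contributes
exactly one. A single link has a \emph{breakpoint} $p^i_{ab}\in[n]$: the vertex
$x^i_{ab,p}$ is tied with $y_a$ for $p<p^i_{ab}$, and with $y_b$ for
$p\ge p^i_{ab}$. Let $D_i$ be the directed graph on $[m]$ whose arcs $(a,b)$
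correspond to the single links with index $i$.

If $(a,b)$ and $(b,c)$ are arcs of $D_i$, then $p^i_{ab}\ge p^i_{bc}$. Otherwise,
for $p=p^i_{ab}\le n-1$, both ends of the request $\{x^i_{ab,p},x^i_{bc,p}\}$ would
be tied with $y_b$. Hence all arcs inside a strongly connected component of $D_i$
have the same breakpoint.

Call $i$ \emph{committed} if there is a monotone triple $(a,b,c)$ such that
$(a,b)$ and $(b,c)$ are arcs inside one strongly connected component of $D_i$. Let
$p$ be their common breakpoint. Both neighbors of $z^i_{abc,p}$ are tied with
$y_b$, so the heavy arcs force this detector to be tied with $y_b$. By the
requests between detectors, the indices committed through the same triple have
distinct, pairwise adjacent breakpoints. Thus at most $m^3\omega(\Gamma)\le h/m$
indices are committed.

Now suppose that $i$ is not committed, and consider a strongly connected component
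of $D_i$ with $s\ge2$ vertices. Each of its vertices $b$ has an in-neighbor and an
out-neighbor in the component, and no such in-neighbor and out-neighbor lie on
opposite sides of $b$. Hence the neighbors of $b$ in the component are either all
smaller than $b$ or all larger than $b$. These two kinds of vertices form a
bipartition, so the component has at most $s^2/2$ arcs. This bound also holds for
$s=1$. Two components of sizes $s$ and $s'$ are joined by at most $ss'$ arcs,
because all these arcs have the same direction. Summing, we find that $D_i$ has at
most $m^2/2$ arcs.

The links with index $i$ therefore contribute at least $2m(m-1)-m^2/2$ backward
arcs. The total number of backward arcs is at least
\[
h\Bigl(1-\frac1m\Bigr)\Bigl(\frac{3m^2}2-2m\Bigr)
=\Bigl(\frac32-\frac2m\Bigr)k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:helly}}

\begin{proof}
Under the hypothesis of the theorem, the algorithm of Theorem~\ref{thm:alg}(a)
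cannot return a set $S$. It therefore returns a multicut of size at most $3k/2$.

For the second assertion, let $g$ be any function and let $m\ge3$. Put $h=m^4$ and
$k=hm(m-1)$. Apply the construction of Section~\ref{sec:hard} to an edgeless graph
on $n>2g(k)+1$ vertices. By Claim~\ref{claim:gap}, we have
$\tau(G,R)\ge(3/2-2/m)k$.

Let $S$ consist of at most $g(k)$ requests. Some $p\in[n]$ is not the last
subscript of any detector occurring in $S$. The ranking in Case~1 of
Claim~\ref{claim:gap}, with $p_1=\dots=p_h=p$, ties no request of $S$ and has $k$
backward arcs. Hence $\tau(G,S)\le k$. Since $m$ is arbitrary, no constant below
$3/2$ works.
\end{proof}

\section{Related work}\label{sec:related}

The closest results are those of Eiben et al.~\cite{ERW} and Osipov et
al.~\cite{OPW}. The former paper gives the $2$-approximation that
Theorem~\ref{thm:alg} improves, as well as the exact algorithm for few requests
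that we use as a subroutine. Ordering the components that meet a small guard also
follows that paper. It treats vertex deletion, which is interchangeable with arc
deletion here. In one direction, split each vertex into an arc and replace each
original arc by $2k+1$ copies. In the other, subdivide each arc and replace each
original vertex by $2k+1$ twins. Both reductions preserve optimal values up to
$2k$, so the approximation threshold for vertex deletion is also $3/2$. The idea of
encoding a choice by equally spaced cuts of a cycle, which underlies
Example~\ref{ex:cycle} and our links, comes from the hardness proof
in~\cite{OPW}. We place the links on a complete directed graph in order to reach
the gap $3/2$.

Osipov et al.\ also classify minimum constraint satisfaction over the subsets of
$\{<,\le,=,\ne\}$. It is W[1]-hard when both $\le$ and $\ne$ are present, and
fixed-parameter tractable otherwise. This explains the position of the
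\texttt{KPT}. For its weights, a tie is never worse than both strict relations.
Every pair loss is then a nonnegative combination of penalties for violating $<$
and $\le$, which gives directed subset feedback arc set~\cite{Chitnis}. Dabrowski
et al.~\cite{Dabrowski} study fixed-parameter approximation for interval
constraints, and Bodirsky et al.~\cite{Bodirsky} classify the polynomial-time
solvability of valued constraints over $(\mathbb Q,<)$. In polynomial time, no
constant ratio for the loss is possible even for the \texttt{LOP}, assuming the
Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$~\cite{GHMRC}.

Several of our tools are borrowed. The bound on the VC-dimension in
Appendix~\ref{app:traces} is the anti-isolation argument found in Pilipczuk and
Wahlstr\"om~\cite{PW}. Anand et al.~\cite{Anand} use bounds of this kind to
construct sample sets for small directed cuts. Doubling the weights of violated
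constraints is the method of Clarkson~\cite{Clarkson}, and maintaining an old
solution is the iterative compression of Reed et al.~\cite{RSV}. The joint use of
nets and a fractional Helly theorem goes back to Alon and Kleitman~\cite{AK} and
Matou\v{s}ek~\cite{MatousekHelly}. The new ingredient of the algorithm is the
combination of partial solutions in Claim~\ref{claim:combine}.

\section{Concluding remarks}\label{sec:conclusion}

For integer weights, with the loss as the parameter, the \texttt{KP}, the
\texttt{LOP} and the \texttt{KPT} can be solved exactly in fixed-parameter time. We
have shown that the best ratio for the \texttt{LOPT} is $3/2$, unless
$\mathrm{FPT}=\mathrm{W[1]}$. The same constant measures the gap between local and
global solvability of symmetric directed multicut.

The algorithm is not practical, since our use of Ramsey's theorem makes $f$ and
$g$ very large. It would be interesting to achieve the ratio $3/2$ in time
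$2^{k^{O(1)}}n^{O(1)}$, and to find the true growth of $g$ in
Theorem~\ref{thm:helly}.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{AK} N. Alon, D. J. Kleitman, Piercing convex sets and the
Hadwiger--Debrunner $(p,q)$-problem, Advances in Mathematics 96 (1992).

\bibitem{Anand} A. Anand, E. Lee, J. Li, T. Saranurak, All-subsets important
separators with applications to sample sets, balanced separators and vertex
sparsifiers in directed graphs, ICALP 2025.

\bibitem{Bodirsky} M. Bodirsky, \'E. Bonnet, \v{Z}. Semani\v{s}inov\'a, A
complexity dichotomy for temporal valued constraint satisfaction problems,
arXiv:2409.07285.

\bibitem{CM} B. Chazelle, J. Matou\v{s}ek, On linear-time deterministic algorithms
for optimization problems in fixed dimension, Journal of Algorithms 21 (1996).

\bibitem{Chen} J. Chen, Y. Liu, S. Lu, B. O'Sullivan, I. Razgon, A fixed-parameter
algorithm for the directed feedback vertex set problem, Journal of the ACM 55
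(2008).

\bibitem{Chitnis} R. Chitnis, M. Cygan, M. Hajiaghayi, D. Marx, Directed subset
feedback vertex set is fixed-parameter tractable, ACM Transactions on Algorithms
11 (2015).

\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer
programming when the dimension is small, Journal of the ACM 42 (1995).

\bibitem{Cygan} M. Cygan, F. V. Fomin, {\L}. Kowalik, D. Lokshtanov, D. Marx,
M. Pilipczuk, M. Pilipczuk, S. Saurabh, Parameterized Algorithms, Springer, 2015.

\bibitem{Dabrowski} K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov,
M. Pilipczuk, R. Sharma, Parameterized complexity classification for interval
constraints, arXiv:2305.13889.

\bibitem{ERW} E. Eiben, C. Rambaud, M. Wahlstr\"om, On the parameterized
complexity of symmetric directed multicut, IPEC 2022; arXiv:2208.09017.

\bibitem{GHMRC} V. Guruswami, J. H{\aa}stad, R. Manokaran, P. Raghavendra,
M. Charikar, Beating the random ordering is hard: every ordering CSP is
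approximation resistant, SIAM Journal on Computing 40 (2011).

\bibitem{KS} D. Kawashima, N. Sukegawa, Condorcet-type properties of the linear
ordering problem with ties, arXiv:2609.19593.

\bibitem{Kemeny} J. G. Kemeny, Mathematics without numbers, Daedalus 88 (1959).

\bibitem{Lin} B. Lin, Constant approximating $k$-clique is W[1]-hard, STOC 2021.

\bibitem{MatousekBook} J. Matou\v{s}ek, Lectures on Discrete Geometry, Springer,
2002.

\bibitem{MatousekHelly} J. Matou\v{s}ek, Bounded VC-dimension implies a fractional
Helly theorem, Discrete \& Computational Geometry 31 (2004).

\bibitem{OPW} G. Osipov, M. Pilipczuk, M. Wahlstr\"om, Parameterized complexity of
MinCSP over the point algebra, ESA 2024; arXiv:2310.05839.

\bibitem{PW} M. Pilipczuk, M. Wahlstr\"om, Directed multicut is W[1]-hard, even
for four terminal pairs, ACM Transactions on Computation Theory 10 (2018).

\bibitem{RSV} B. Reed, K. Smith, A. Vetta, Finding odd cycle transversals,
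Operations Research Letters 32 (2004).

\end{thebibliography}

\appendix

\section{Proof for the sets of missed requests}\label{app:traces}

\begin{proof}[Proof of Lemma~\ref{lem:traces}]
Fix a vertex $y$. We first show that its $k$-out-sets have VC-dimension at most
$d_0=(k+1)4^{k+1}$. Suppose that every subset of $Z\subseteq V$ is a trace. Add a
new vertex $z^*$ and an arc $(z,z^*)$ for each $z\in Z$. For a given $z\in Z$,
delete at most $k$ original arcs so that $z$ is the only vertex of $Z$ reachable
from $y$, and also delete $(z,z^*)$. This gives a $(k+1)$-out-set that contains
$z$ but not $z^*$. It lies in one of the at most $4^{k+1}$ sets provided by
Proposition~\ref{prop:important} for $\{z^*\}$ and $k+1$. The arc $(z,z^*)$ leaves
that set. At most $k+1$ arcs leave each of these sets, so $|Z|\le d_0$.

By Proposition~\ref{prop:vc}(a), the $k$-out-sets of $y$ have at most
$(|Z|+1)^{d_0}$ traces on any set $Z$. We can also list these traces. A set
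$Z'\subseteq Z$ is a trace if and only if it is contained in a member of the family
given by Proposition~\ref{prop:important} for $Z\setminus Z'$. Add the vertices of
$Z$ one at a time, and test both extensions of each trace found so far. This takes
time $4^k(|Z|+1)^{d_0}n^{O(1)}$. The same statements hold for $k$-in-sets.

Choose a $k$-out-set $U_y$ and a $k$-in-set $U'_y$ for each $y\in Y$, and form the
set
\[
\bigl\{\{u,v\}\in R:\ u,v\in U_y\cap U'_y\text{ for some }y\in Y\bigr\}.
\]
Let $\mathcal S$ be the family of all sets obtained in this way. Since $Y$ is a
guard, the requests missed by any set of at most $k$ arcs form a member of
$\mathcal S$.

A collection of $m$ requests, possibly with repetitions, has at most $2m$ ends.
Hence $\mathcal S$ has at most $(2m+1)^{2rd_0}$ traces on it. They can be listed by
combining the traces of the out-sets and the in-sets. This bound is polynomial in
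$m$, so the VC-dimension of $\mathcal S$ is at most a computable number
$d_1=d_1(k,r)$. Proposition~\ref{prop:vc}(a) gives (a) with $d=2^{d_1+1}$.

For (b), regard the copies in $X$ as distinct elements. The hypothesis of
Proposition~\ref{prop:vc}(b) holds with $D=6rd_0$ and $Q=4^kr\,n^{O(1)}$. Let $S$
be the resulting $\eta$-net. If a set of at most $k$ arcs separates all of $S$,
then the elements that it misses form a member of the family disjoint from $S$.
There are therefore at most $\eta|X|$ of them.
\end{proof}

\end{document}
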